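# An Interior Point Algorithm for the Sufficient Linear Complementarity Problem with O(L) Projections

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear complementarity, sufficient matrix, P-matrix, handicap, interior point, matrix multiplication

**Abbreviated title:** Few projections for the sufficient LCP

**Abstract.** We study the linear complementarity problem (LCP) with a sufficient $n\times n$ matrix of handicap $\kappa$. This class contains all P-matrices and all positive semi-definite matrices. An iteration of our algorithm scales the current interior point and computes one orthogonal projection matrix. It then improves many coordinates at different rates, using only columns of that matrix. Starting from a point at which no product $x_jy_j$ is below a tenth of the average, the iteration reduces $x^Ty$ by the factor $9/10$, whatever $n$ and $\kappa$ are.

For integer data of size $L$, the algorithm finds an exact solution, or shows that none exists, with $O(L)$ projections and

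$$O\big(\big(n^\omega+K^4n^2\log^2(2Kn)\big)L\big)$$

arithmetic operations, where $K=\lceil 1+4\kappa\rceil$ and $\omega>2$ is any exponent achievable for matrix multiplication. A variant takes $O\big((Kn^\omega+K^2n^2\log^2(2n))L\big)$ operations. Both are deterministic. For bounded $\kappa$ the cost is $O(n^\omega L)$, whereas the known path-following bounds require on the order of $\sqrt n\,L$ linear systems. The bounds count arithmetic operations, not bit operations, and they give no improvement when $\kappa$ is very large compared with $n$.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for $x,y\in R^n$ with

$$(LCP)\qquad y=Mx+q,\qquad x,y\ge0,\qquad x^Ty=0 .$$

A pair satisfying the equation is *interior* if $x,y>0$. It is *$\epsilon$-complementary* if $x,y\ge 0$ and the *gap* $x^Ty$ is at most $\epsilon$. We call an interior point *centered* if $x_jy_j\ge x^Ty/(10n)$ for every $j$.

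Write $t_+=\max\{t,0\}$. We assume throughout that $K\ge1$ is an integer such that

$$\sum_j u_j(Mu)_j\ \ge\ -(K-1)\sum_j\big(u_j(Mu)_j\big)_+\qquad(u\in R^n). \tag{1}$$

The least $\kappa\ge0$ for which (1) holds with $4\kappa$ in place of $K-1$ is the *handicap* of $M$. The handicap is finite exactly for the sufficient matrices [16], which include the P-matrices [9]. For positive semi-definite matrices, symmetric or not, we may take $K=1$.

Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Positive definite matrices can then be inverted within the same bound [15]. An operation is an addition, subtraction, multiplication, division or comparison.

Kojima, Megiddo and Ye [10] reduce a potential function by projected gradient steps, computing one projection per iteration. They bound the number of iterations by $O(n\log(n/\epsilon)/\lambda^*)$ for a P-matrix, where $\lambda^*$ is a condition number, and by $O(n^2L)$ for a positive semi-definite matrix. We ask how much progress can be obtained from a single projection of this kind. We show that it suffices for reducing the gap by a constant factor. The remaining work is nearly quadratic in $n$, and the handicap affects only this remaining work (Theorems 6.1 and 6.2).

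The best bounds we know for sufficient matrices are $O(K\sqrt n\,L)$ iterations, due to Kojima, Megiddo, Noma and Yoshise [9], and its recent refinement by Ma, Végh and Vladu [12]. The latter uses $O(\min\{K\sqrt n,\ n^{9/8}\sqrt K\})$ linear systems per constant-factor reduction of the gap. Charging $n^\omega$ per system, our operation count is smaller by a power of $n$ whenever $K\le\sqrt n$. For $K\le n^{\omega-2}$ it is smaller by a factor of at least $\sqrt n$, up to logarithms. For very large $K$ the bound of [12] is better. E.-Nagy and Végh [4] improve the parameter itself by optimizing over row scalings, which we do not attempt.

For linear programming, the partial updating of Karmarkar [8] led to algorithms running in the current matrix multiplication time [2, 17, 7]. A recent randomized method [18] attains matrix multiplication time for every exponent. These results concern convex problems. We know of no earlier bound of order $n^\omega L$ for sufficient matrices of positive handicap, even when the handicap is bounded.

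The difficulty is that for $\kappa>0$ the gap is not convex on the feasible set. We average trial points as in the Frank–Wolfe method [5], and charge each trial point the gradient of the gap at the running average. The choice of trial points then becomes an online convex problem. Using regret in this way for a nonconvex function is an idea of Cutkosky, Mehta and Orabona [3]. We solve the online problem by mirror descent [13] with a hyperbolic mirror map, as in [6], applied to the residual of Spingarn's method of partial inverses [14]. The use of cheap coordinate updates in an $\ell_1$ geometry is related to [1]. Lemmas 2.1 and 2.2 and the construction of Section 3 are standard in the theory of [9], and we include their short proofs.

## 2. Scaling and comparison of points

For $p=(x,y)$ and $p'=(x',y')$ in $R^{2n}$, denote

$$g(p)=x^Ty,\qquad [p,p']=x^Ty'+y^Tx' .$$

The *products* of $p$ are the numbers $x_jy_j$. Let $\Omega=\{(u,Mu):u\in R^n\}$, let $\mathcal A=\{(x,y):y=Mx+q\}$, and let $e$ be a vector of ones.

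**Lemma 2.1.** *Let $p,p'>0$ have products $w_j,w'_j$, and suppose $p-p'\in\Omega$. With $d=\sum_j(\sqrt{w_j}-\sqrt{w'_j})^2$,*

$$[p,p']\le g(p)+g(p')+(K-1)d\le K\big(g(p)+g(p')\big)$$

*and*

$$\sum_j\Big(\sqrt{x_jy'_j}-\sqrt{x'_jy_j}\Big)^2\le Kd .$$

*Proof:* By the inequality of the means,

$$(x_j-x'_j)(y_j-y'_j)=w_j+w_j'-x_jy'_j-x'_jy_j\le\big(\sqrt{w_j}-\sqrt{w'_j}\big)^2 .$$

Thus (1) gives $g(p)+g(p')-[p,p']\ge-(K-1)d$. Also $d\le g(p)+g(p')$. The last sum in the lemma equals $[p,p']-g(p)-g(p')+d$. ∎

**Lemma 2.2.** *For every $p>0$ and every positive $w^*\in R^n$, the set $p+\Omega$ contains a positive point with products $w^*_j$.*

*Proof:* Minimize $\sum_j(x'_jy'_j-w^*_j\ln x'_jy'_j)$ over the positive points $p'$ of $p+\Omega$. On a level set the products are bounded above and away from zero. By Lemma 2.1, $[p,p']$ is bounded, so the coordinates are also bounded above and away from zero. Hence a minimizer $(x^*,y^*)$ exists.

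Consider the linear map $u\mapsto(y^*_ju_j+x^*_j(Mu)_j)_j$. If it vanishes at $u$, then $u_j(Mu)_j=-y^*_ju_j^2/x^*_j$ for all $j$, and (1) forces $u=0$. The map is therefore onto. Stationarity says that the vector $(1-w^*_j/(x^*_jy^*_j))_j$ is orthogonal to its range, so this vector is zero. ∎

An iteration starts at a centered point $(\hat x,\hat y)$. Put $\mu=\hat x^T\hat y/(10n)$ and $X=\mathrm{diag}(\hat x)$, and change variables by

$$x\mapsto X^{-1}x,\qquad y\mapsto\mu^{-1}Xy .$$

The data become $\mu^{-1}XMX$ and $\mu^{-1}Xq$. All products are divided by $\mu$, so (1) is preserved. Whenever we discuss a single iteration, $M$, $\Omega$ and $\mathcal A$ refer to the scaled problem. The starting point becomes a point $\bar p\in\mathcal A$ with

$$\bar p\ge e,\qquad g(\bar p)=10n,\qquad\|\bar p\|_1=11n .$$

In particular, $\|p\|_1\le[p,\bar p]$ for $p\ge0$. The iteration computes the orthogonal projection onto $\Omega$,

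$$P=\begin{bmatrix}I\\M\end{bmatrix}(I+M^TM)^{-1}\begin{bmatrix}I&M^T\end{bmatrix},$$

in $O(n^\omega)$ operations. It computes no other inverse.

**Lemma 2.3.** *Let $p>0$ and $g(p)\le11n$.*

(i) *If $p-a\in\mathcal A$ for some $a$ with $\|a\|_\infty\le1/2$, then $[p,\bar p]\le67Kn$.*

(ii) *If $p\ge\bar p/2$, then $[p,\bar p]\le27n$.*

*Proof:* In (i), the point $p'=\bar p+a$ lies between $\bar p/2$ and $3\bar p/2$, and $p-p'\in\Omega$. By Lemma 2.1,

$$[p,\bar p]\le2[p,p']\le2K(11n+22.5n).$$

For (ii), expand $g(p-\bar p/2)\ge0$ to get $[p,\bar p]\le2g(p)+g(\bar p)/2$. ∎

Small violations of the equation can be repaired by mixing with $\bar p$. The next fact follows from $\bar p\ge e$.

**Fact 2.4.** *Suppose $p\ge0$, $p-a\in\mathcal A$ and $\|a\|_\infty\le\delta$. The* repaired point *$p'=(p-a+\delta\bar p)/(1+\delta)$ belongs to $\mathcal A$, and*

$$p/(1+\delta)\le p'\le p+2\delta\bar p .$$

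## 3. Finding a starting point

For integer data, let

$$L=n^2+\Big\lceil\sum_{i,j}\log_2(1+|M_{ij}|)+\sum_i\log_2(1+|q_i|)\Big\rceil .$$

**Proposition 3.1.** *An LCP with integer data satisfying (1) can be replaced by one of order $2n$ that satisfies (1) with the same $K$ and has an explicit centered point of gap $2^{O(L)}$. From a $2^{-8L-4}$-complementary solution of the new problem, $O(n^3)$ operations either produce a solution of the original problem or show that there is none.*

*Proof:* Put $R=2^{L+1}$, and introduce complementary vectors $\tilde x,\tilde y$ with

$$y=Mx+\tilde x+q,\qquad\tilde y=Re-x .$$

For the new matrix, each term $a_j=u_j(Mu)_j$ in (1) is replaced by two terms $a_j+b_j$ and $-b_j$, where $b_j=u_j\tilde u_j$. Since $(a_j+b_j)_++(-b_j)_+\ge(a_j)_+$, condition (1) persists.

Take $x=Re/2$ and $\tilde x=R'e$, where $R'=1+2\|Mx+q\|_\infty$. All products lie between $RR'/4$ and $3RR'/4$. Hence the point is centered and its gap is $2^{O(L)}$.

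A determinant is at most the product of the $\ell_1$ norms of its rows. By Cramer's rule, the nonzero coordinates of a vertex of the new feasible region are therefore at least $2^{-3L}$. At a $2^{-8L-4}$-complementary point, select the smaller variable of each pair. The selected variables have sum at most $2n\cdot2^{-4L-2}<2^{-3L}$. The usual purification by $O(n)$ pivots (see [11]) reaches a vertex in $O(n^3)$ operations without increasing this sum. There the selected variables vanish, so we have an exact solution of the new problem.

If $\tilde x=0$, this solves the original problem. Conversely, suppose the original problem has a solution. It then has a vertex solution $(x^\circ,y^\circ)$, and $x^\circ\le2^Le$ by Cramer's rule. This extends to a solution of the new problem with $\tilde x^\circ=0$ and $\tilde y^\circ>0$. For the difference of two solutions, all terms on the left of (1) are nonpositive, and so all are zero. In particular $\tilde x_j\tilde y^\circ_j=0$ for all $j$, and $\tilde x=0$. ∎

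## 4. A single round

An iteration consists of one or more *rounds*, all using the same $\bar p$ and $P$. We use the constants

$$\gamma=\frac1{32K},\qquad\eta=\frac\gamma{1000},\qquad\sigma=\frac{17}{630},\qquad c=10^4 .$$

No attempt has been made to optimize them.

A round receives a number $\beta\in[0.9,\,1-\eta]$ and a positive point $p^0=(x^0,y^0)\in\mathcal A$ such that

$$9n\le g(p^0)\le10n,\qquad w_j:=x^0_jy^0_j\ge\beta+\eta\quad(j=1,\dots,n). \tag{2}$$

It also receives a size bound $S$. We take $S=100Kn$ in general, and allow $S=100n$ when $p^0=\bar p$. In either case $[p^0,\bar p]\le S$, by Lemma 2.3. Denote

$$\Lambda=\lceil\log_2S\rceil,\qquad B=cS\Lambda,\qquad T=\frac B{\gamma n},\qquad Z=150B,$$

$$N=\lceil2cTZ\rceil,\qquad\tau=\frac1N,\qquad h=T\tau,\qquad\delta=\frac{6\Lambda}T .$$

Since $S\ge100n$ and $\Lambda\ge7$, we have

$$1+\log_2Z\le6\Lambda,\qquad\delta S=\frac{6\gamma n}c,\qquad\frac1T\le\delta\le\frac\eta2 . \tag{3}$$

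We need two scalar functions. The first is the convex penalty

$$H(u)=\begin{cases}u^2/2&-1\le u\le1,\\u-1/2&u\ge1 .\end{cases}$$

**Fact 4.1.** *For $u,v\ge-1$ and $\alpha\ge0$,*

$$-uv\le H(u)+H(v),\qquad\tfrac12(\sqrt\alpha-1)^2\le H(\alpha-1)\le3(\sqrt\alpha-1)^2 .$$

*Proof:* In the first inequality we may assume $-1\le v\le0\le u$. Then $|v|u-v^2/2\le\max_{0\le t\le1}(tu-t^2/2)=H(u)$. For $\alpha\le2$, the other two follow from $1\le(\sqrt\alpha+1)^2\le6$. For $\alpha\ge2$, they read $\alpha+2\sqrt\alpha\ge4$ and $2(\sqrt\alpha-3/2)^2\ge0$. ∎

The second is the function $\varphi$ that equals $2^i$ at each integer $i$ and is linear in between. It satisfies $\varphi(t+1)=2\varphi(t)$, $\varphi(t)\ge2^t$ and $\varphi'\le\varphi$. Put

$$z(t)=\varphi(t)-\varphi(-t),\qquad s(t)=\varphi(t)+\varphi(-t).$$

For $b\ge0$, let $t_b$ solve $z(t_b)=b$, and define

$$\psi(t,b)=\int_{t_b}^t\big(z(t')-b\big)\,dt'\ \ge0 .$$

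**Fact 4.2.** *For $b\ge0$ and $|\Delta|\le1$,*

(i) $s(t+\Delta)\le2s(t)$ *and* $\psi(t+\Delta,b)\le\psi(t,b)+(z(t)-b)\Delta+s(t)\Delta^2$;

(ii) $\psi(0,b)\le b\log_2(1+b)$;

(iii) $s(t)\le2\psi(t,b)+2b+5$.

*Proof:* Part (i) follows from $\varphi(t+1)=2\varphi(t)$ and $z'\le s$. For (ii), note that $\psi(0,b)\le bt_b$ and $b\ge2^{t_b}-1$. For (iii), integrate over the unit interval that starts at $t$ and runs in the direction of zero. Since $\psi\ge0$,

$$\psi(t,b)\ge z(|t|-1)-b=\tfrac12s(t)-\tfrac52\varphi(-|t|)-b\ge\tfrac12s(t)-\tfrac52-b .\qquad ∎$$

We now describe the round. It maintains $\theta\in R^{2n}$ and $U,V\in R^n$, all initially zero, and a trial point $\xi\in R^{2n}$. We write the $j$th pair of a trial point as

$$(\xi_j,\xi_{n+j})=\big(x^0_j(1+u_j),\ y^0_j(1+v_j)\big).$$

Let $p(t)$ be the point whose $j$th pair is $\big(x^0_j(1+tU_j),\,y^0_j(1+tV_j)\big)$. After $k$ steps, put $m=35+k\tau$.

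To *refresh* pair $j$, record the current values of $\theta_j,\theta_{n+j},U_j,V_j,m$ as $\hat\theta_j,\hat\theta_{n+j},\hat U_j,\hat V_j,\hat m_j$, and set

$$z_j=z(\hat\theta_j),\qquad z_{n+j}=z(\hat\theta_{n+j}),\qquad s_j=s(\hat\theta_j)+s(\hat\theta_{n+j}).$$

Define the convex loss

$$\ell_j=w_j\big[(36+\hat V_j)u_j+(36+\hat U_j)v_j+2H(u_j)+2H(v_j)\big]$$

and the polygon $C_j$ given by $u_j,v_j\ge-1$ and

$$w_j\big[(\hat m_j+\hat V_j)(1+u_j)+(\hat m_j+\hat U_j)(1+v_j)\big]\ge\beta(2\hat m_j+\eta). \tag{4}$$

Then let $(\xi_j,\xi_{n+j})$ be the minimizer over $C_j$ of

$$\ell_j+\tfrac12(\xi_j-z_j)^2+\tfrac12(\xi_{n+j}-z_{n+j})^2 .$$

This is a strictly convex problem in two variables, with four quadratic pieces and three linear constraints. It takes $O(1)$ operations. The steps from one refresh of a pair to the next form an *epoch* of that pair. Below, $z$ without an argument denotes the vector $(z_1,\dots,z_{2n})$.

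The round refreshes all pairs and then repeats the following step, at most $N$ times.

1. With $r=(I-P)(\xi-p^0)-P(\xi-z)$, set
$$\theta\leftarrow\theta-hr,\qquad U\leftarrow U+\tau u,\qquad V\leftarrow V+\tau v .$$
2. If $g(p(\sigma))\le g(p^0)-\sigma\gamma n$, stop. Return the repaired point of Fact 2.4 for $p=p(\sigma)$ and $a=-\sigma\theta/T$.
3. Refresh each pair $j$ whose epoch has lasted $l$ steps with $lhs_j\ge1/(2c)$. Also refresh each pair for which $|\theta_i-\hat\theta_i|\ge1/2$ for $i=j$ or $i=n+j$.

Steps are numbered from $0$, and a superscript $l$ on $r,\xi,z,u,v,\ell$ refers to step $l$. We write $\ell=\sum_j\ell_j$, viewed as a function of the trial point. Note that $\ell(p^0)=0$ and that $U,V\ge-e$.

Call a step *regular* if $\sum_js_j\le Z$ during it. Step $0$ is regular. **In the next four statements we consider the state after $k$ steps, all of them regular.** An unfinished epoch counts as an epoch.

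**Proposition 4.3.**

(i) *In each step, $\xi_i\le\max\{z_i,3p^0_i\}$ for all $i$, and so $\|\xi\|_1\le Z+3S$.*

(ii) *An epoch of pair $j$ with $l$ steps has $lhs_j\le1/c$ and $l\tau\le\eta$. Throughout the epoch, $|\theta_i-\hat\theta_i|\le1$ for both coordinates.*

(iii) *For $0\le t\le1$, we have $p(t)+t\theta/T\in\mathcal A$ and $\|t\theta/T\|_\infty\le\delta$.*

*Proof:* (i) If $u_j>2$, the left side of (4) exceeds $105w_j$, while the right side is at most $73\beta$. So (4) is slack. Since $\ell_j$ increases with $u_j$, minimality gives $\xi_j\le z_j$. The same argument applies to $v_j$. Finally, $\|z\|_1\le\sum s_j\le Z$ and $\|p^0\|_1\le S$.

(ii) By (i), $\|r\|_\infty\le\|\xi-p^0\|_1+\|\xi-z\|_1\le4Z$. As $h\le1/(2cZ)$, one step adds at most $1/(2c)$ to $lhs_j$ and changes each $\theta_i$ by at most $1/2$. The refresh rule gives the bounds on $lhs_j$ and $|\theta_i-\hat\theta_i|$. Also $l\tau=lh/T\le1/T\le\eta$.

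(iii) We have $p(1)-p^0=\tau\sum_l(\xi^l-p^0)$. Hence $(I-P)\theta=-T(I-P)(p(1)-p^0)$, which proves the first claim. By regularity, $2^{|\hat\theta_i|}\le Z$. Thus $\|\theta\|_\infty\le1+\log_2Z$, and (3) gives the second claim. ∎

**Proposition 4.4.** *For $0\le t\le1/36$, the point $p(t)$ is positive and its products are at least $\beta$. Moreover, every positive point with products at least $\beta+\eta$ belongs to all the polygons used so far.*

*Proof:* We claim that always

$$w_j(m+U_j)(m+V_j)\ge\beta m^2 . \tag{5}$$

This holds initially. Suppose it holds at the start of an epoch, and that $m$ then grows by $\varepsilon\le\eta$. The two factors grow by $\varepsilon(1+u_j)\ge0$ and $\varepsilon(1+v_j)\ge0$. By (4), the left side becomes at least

$$\beta\hat m_j^2+\varepsilon\beta(2\hat m_j+\eta)\ge\beta(\hat m_j+\varepsilon)^2 .$$

This proves (5). Thus $p^0$ and $p(1/m)$ belong to the convex set of positive points with products at least $\beta$. Since $m\le36$, the first assertion follows.

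For a positive point with products at least $\beta+\eta$, the inequality of the means and (5) bound the left side of (4) from below by

$$2\hat m_j\sqrt{\beta(\beta+\eta)}\ge2\hat m_j\beta\sqrt{1+\eta}\ge\beta(2\hat m_j+\eta).\qquad ∎$$

The next inequality compares the trial points with any fixed point. Denote $\Psi(\theta,p')=\sum_{i=1}^{2n}\psi(\theta_i,p'_i)$.

**Lemma 4.5.** *Let $p'\in\mathcal A$ be positive, with products at least $\beta+\eta$ and $\|p'\|_1\le S$. Then*

$$\Psi(\theta,p')+\frac h2\sum_{l<k}\|r^l\|^2+h\sum_{l<k}\big(\ell^l(\xi^l)-\ell^l(p')\big)\le\frac{2B}c .$$

*Proof:* Consider a coordinate $i$ of pair $j$ over an epoch with $l$ steps. It changes by $\Delta=-h\sum r_i$, and $|\Delta|\le1$. By the Cauchy–Schwarz inequality and Proposition 4.3(ii),

$$s(\hat\theta_i)\Delta^2\le s_j\,lh\cdot h\sum r_i^2\le\frac h2\sum r_i^2 .$$

Apply Fact 4.2(i), and sum over coordinates and epochs:

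$$\Psi(\theta,p')\le\Psi(0,p')-h\sum_{l<k}(z^l-p')^Tr^l+\frac h2\sum_{l<k}\|r^l\|^2 . \tag{6}$$

Fix a step, and put $f=\xi-p'$ and $\pi=\xi-z$. Since $p'-p^0\in\Omega$, we have $r=(I-P)f-P\pi$. Therefore

$$(z-p')^Tr=(f-\pi)^T\big((I-P)f-P\pi\big)=\|r\|^2-\pi^Tf .$$

By Proposition 4.4, $p'$ is feasible for the minimization defining $\xi$. The optimality condition of that minimization gives $\ell(\xi)-\ell(p')\le-\pi^Tf$. Substitute both relations in (6). It remains to note that, by Fact 4.2(ii),

$$\Psi(0,p')\le S\log_2(1+S)\le2S\Lambda=2B/c .\qquad ∎$$

We now relate the losses to the gap. Denote

$$A=\sum_jw_j(U_j+V_j),\qquad Q=\sum_jw_jU_jV_j,\qquad J=\tau\sum_{l<k}\sum_jw_j\big(H(u^l_j)+H(v^l_j)\big).$$

Then

$$g(p(t))=g(p^0)+tA+t^2Q,$$

and the stopping test reads $A+\sigma Q\le-\gamma n$. Since $H$ is convex, $H(0)=0$ and $k\tau\le1$, we also have

$$\sum_jw_j\big(H(U_j)+H(V_j)\big)\le J . \tag{7}$$

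By Fact 4.1, this implies $Q\ge-J$.

**Proposition 4.6.**

$$\tau\sum_{l<k}\ell^l(\xi^l)\ge36A+Q+2J-\frac{300\gamma n}c .$$

*Proof:* Over an epoch of pair $j$ with $l$ steps, put $\varepsilon=l\tau$. The product $U_jV_j$ grows by $\varepsilon(\hat V_ju_j+\hat U_jv_j)+\varepsilon^2u_jv_j$. So the left side equals $36A+Q+2J-E$, where $E$ is the sum of $\varepsilon^2w_ju_jv_j$ over all epochs of all pairs.

We have $w_ju_jv_j\le\xi_j\xi_{n+j}+w_j$ and $\varepsilon\le1/(cTs_j)$. By Proposition 4.3(i), either one of $\xi_j,\xi_{n+j}$ is at most $s_j$, or $\xi_j\xi_{n+j}\le9w_j$. In both cases,

$$\varepsilon w_ju_jv_j\le\frac{\xi_j+\xi_{n+j}+10w_j}{cT}.$$

Multiplying by $\varepsilon$ and summing gives

$$E\le\frac{Z+3S+100n}{cT}\le\frac{2Z}{cT}=\frac{300\gamma n}c .\qquad ∎$$

We can now dispense with the regularity assumption.

**Lemma 4.7.** *Every step of the round is regular. If the round has not stopped after $k$ steps, then*

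$$h\sum_{l<k}\|r^l\|^2\le74B\qquad\text{and}\qquad8n\le g(p(1/36))\le11n .$$

*Proof:* We use induction on $k$. Suppose the first $k$ steps are regular and the round has not stopped. Then $A+\sigma Q>-\gamma n$. Since $1-36\sigma=1/35$ and $Q\ge-J$,

$$36A+Q=36(A+\sigma Q)+Q/35\ge-36\gamma n-J . \tag{8}$$

Lemma 4.5 with $p'=p^0$, together with Proposition 4.6, gives

$$\Psi(\theta,p^0)+\frac h2\sum_{l<k}\|r^l\|^2+T(36A+Q+2J)\le\frac{302B}c\le B . \tag{9}$$

Recall that $T\gamma n=B$. By (8) and (9),

$$\Psi(\theta,p^0)+\frac h2\sum_{l<k}\|r^l\|^2+TJ\le37B .$$

This proves the first bound and shows that $J\le37\gamma n$. Hence $-73\gamma n\le36A+Q\le\gamma n$. The second bound follows from (2) and $g(p(1/36))=g(p^0)+(36A+Q)/36^2$.

After the refreshes, $|\theta_i-\hat\theta_i|<1/2$ for all $i$. By Fact 4.2(i) and (iii),

$$\sum_js_j\le4\Psi(\theta,p^0)+4S+20n\le148B+5S\le Z .$$

So the next step is regular. ∎

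**Corollary 4.8.** *A round takes $O(KS^2\Lambda^2)$ operations.*

*Proof:* An epoch ended by the first refresh condition has $lhs_j\ge1/(2c)$. The sum of $lhs_j$ over all epochs is at most $NhZ=TZ$. So there are at most $2cTZ$ such epochs.

An epoch ended by the second condition has a coordinate $i$ with $1/4\le lh\cdot h\sum r_i^2$. Since $lh\le1/4$, it contributes at least $1$ to $h\sum\|r\|^2$. By Lemma 4.7, there are at most $74B$ such epochs.

The first $r$ costs $O(n^2)$ operations. A refresh changes two coordinates each of $\xi$ and $z$, so $r$ is updated from two columns of $P$ in $O(n)$ operations. Each $\hat\theta_i$ moves by at most $1$, so the values of $\varphi$ are updated in $O(1)$ operations. The rest of a step costs $O(n)$, and there are at most $N=O(TZ)$ steps. The total is $O(nTZ)=O(B^2/\gamma)$. ∎

## 5. A suitable comparison point

It remains to prove that the round stops. Since the gap is not convex, we choose the point $p'$ of Lemma 4.5 after the fact, near the point that the round has reached.

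Suppose the round has not stopped after $N$ steps. Put $p^1=(x^1,y^1)=p(1/36)$, and denote its products by $w^1_j$ and its gap by $g_1$. By Proposition 4.4 and Lemma 4.7,

$$w^1_j\ge\beta,\qquad8n\le g_1\le11n .$$

Also $p^1\ge p^0/2$, because $U,V\ge-e$. By Lemma 2.2, there is a positive point $p^*=(x^*,y^*)\in p^1+\Omega$ with products

$$w^*_j=(1-\gamma)w^1_j+2\gamma\ \ge\ \beta+\gamma .$$

The algorithm never computes this point. Write $x^*_j=x^0_j(1+u^*_j)$ and $y^*_j=y^0_j(1+v^*_j)$, and put

$$H^*=\sum_jw_j\big(H(u^*_j)+H(v^*_j)\big).$$

**Proposition 5.1.**

$$[p^1,p^*]-2g_1\le-\gamma\left(\tfrac78g_1-2n\right)\qquad\text{and}\qquad3H^*\le\tfrac{27}2\gamma g_1+J .$$

*Proof:* Since $w^1_j\ge2/3$, we have $|2-w^1_j|\le2w^1_j$. Hence

$$d:=\sum_j\Big(\sqrt{w^*_j}-\sqrt{w^1_j}\Big)^2\le\sum_j\frac{\gamma^2(2-w^1_j)^2}{w^1_j}\le4\gamma^2g_1,$$

and so $Kd\le\gamma g_1/8$. As $g(p^*)=g_1-\gamma(g_1-2n)$, Lemma 2.1 gives the first inequality.

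For the second, put $\alpha_j=x^*_j/x^1_j$, $\alpha'_j=y^*_j/y^1_j$ and $t_j=\sqrt{\alpha_j\alpha'_j}$. From $\sqrt{\alpha_j}+\sqrt{\alpha'_j}\ge2\sqrt{t_j}$ and $|\sqrt{t_j}-1|\le|t_j-1|$ we get

$$\big(\sqrt{\alpha_j}-1\big)^2+\big(\sqrt{\alpha'_j}-1\big)^2\le\big(\sqrt{\alpha_j}-\sqrt{\alpha'_j}\big)^2+2(t_j-1)^2 .$$

Multiply by $w^1_j$ and sum. By Lemma 2.1,

$$\sum_jw^1_j\Big[\big(\sqrt{\alpha_j}-1\big)^2+\big(\sqrt{\alpha'_j}-1\big)^2\Big]\le Kd+2d\le\tfrac38\gamma g_1 . \tag{10}$$

Let $\chi_j=1+U_j/36$, so that $1+u^*_j=\chi_j\alpha_j$. By Fact 4.1 and the convexity of $H$,

$$\begin{aligned}H(u^*_j)&\le3\big(\sqrt{\chi_j\alpha_j}-1\big)^2\\&\le6\chi_j\big(\sqrt{\alpha_j}-1\big)^2+6\big(\sqrt{\chi_j}-1\big)^2\\&\le6\chi_j\big(\sqrt{\alpha_j}-1\big)^2+\tfrac13H(U_j).\end{aligned}$$

Also $w_j\chi_j=x^1_jy^0_j\le2w^1_j$. The symmetric estimates hold for $v^*_j$. Summing, and using (7) and (10), we obtain $H^*\le\frac92\gamma g_1+\frac13J$. ∎

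**Proposition 5.2.**

$$\tau\sum_{l<N}\ell^l(p^*)\le A+\frac Q{18}+2J-72\gamma n .$$

*Proof:* Each recorded value $\hat V_j$ is a partial sum of $V_j=\tau\sum_lv^l_j$. Its average over the $N$ steps therefore has the form $V_j-\tau\sum_lb_lv^l_j$ with $0\le b_l\le1$. By Fact 4.1,

$$-b_lv^l_ju^*_j\le H(v^l_j)+H(u^*_j).$$

Treating $\hat U_j$ in the same way gives

$$\tau\sum_{l<N}\ell^l(p^*)\le\sum_jw_j\big[(36+V_j)u^*_j+(36+U_j)v^*_j\big]+J+3H^* .$$

The sum on the right equals $36([p^1,p^*]-[p^1,p^0])$. Moreover,

$$[p^1,p^0]=2g_1-\frac A{36}-\frac{2Q}{36^2}.$$

By Proposition 5.1, the right side is therefore at most

$$A+\frac Q{18}+2J-18\gamma g_1+72\gamma n .$$

Now use $g_1\ge8n$. ∎

**Lemma 5.3.** *The round stops within $N$ steps. It returns an interior point $p^+$ whose products are at least $\beta-\eta$, with*

$$g(p^+)\le g(p^0)-20\eta n .$$

*Proof:* Suppose it does not stop, and use the notation above. By Proposition 4.3(iii), the vector $a=-\theta/(36T)$ satisfies $\|a\|_\infty\le\delta$ and $p^1-a\in\mathcal A$. Hence also $p^*-a\in\mathcal A$. Let $p'$ be the repaired point obtained from $p^*$.

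We check that Lemma 4.5 applies to $p'$. By Fact 2.4 and (3), its products are at least $(\beta+\gamma)(1-\eta)\ge\beta+\eta$. If $S=100Kn$, then $g(p^*)\le g_1\le11n$, and Lemma 2.3(i) bounds both $[p^1,\bar p]$ and $[p^*,\bar p]$ by $67Kn$. If $S=100n$, then $p^1\ge\bar p/2$. In this case Lemma 2.3(ii) gives $[p^1,\bar p]\le27n$, and Proposition 5.1 gives

$$[p^*,\bar p]\le2[p^*,p^1]\le4g_1\le44n .$$

In both cases,

$$[p^1,\bar p]\le S\qquad\text{and}\qquad\|p'\|_1\le[p^*,\bar p]+11n\le S .$$

On the nonnegative orthant, the derivative of $\ell^l$ with respect to $\xi_j$ is $y^0_j(36+\hat V_j+2H'(u_j))$. Since $-1\le\hat V_j\le V_j+1$, it lies between $0$ and $36y^1_j+3y^0_j$. The derivative with respect to $\xi_{n+j}$ is bounded symmetrically. As $p'\le p^*+2\delta\bar p$,

$$\ell^l(p')\le\ell^l(p^*)+2\delta\big(36[p^1,\bar p]+3[p^0,\bar p]\big)\le\ell^l(p^*)+78\delta S .$$

Divide the inequality of Lemma 4.5 by $T$, drop its first two terms, and insert Propositions 4.6 and 5.2:

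$$36A+Q+2J-\frac{300\gamma n}c\le A+\frac Q{18}+2J-72\gamma n+78\delta S+\frac{2\gamma n}c .$$

By (3), this yields

$$35(A+\sigma Q)\le-72\gamma n+\frac{770\gamma n}c<-35\gamma n .$$

So the stopping test holds after $N$ steps, a contradiction.

Now consider the state at which the round stops. Since $\sigma<1/36$, the products of $p(\sigma)$ are at least $\beta$. By Fact 2.4, those of $p^+\in\mathcal A$ are at least $\beta-2\delta\ge\beta-\eta$. Lemma 2.3 gives $[p(\sigma),\bar p]\le S$, by part (i) if $S=100Kn$ and by part (ii) otherwise. Hence

$$\begin{aligned}g(p^+)&\le g(p(\sigma))+2\delta S+40\delta^2n\\&\le g(p^0)-\sigma\gamma n+3\delta S\\&\le g(p^0)-\gamma n/50 .\end{aligned}$$

Finally, $\gamma/50=20\eta$. ∎

## 6. The case of a sufficient matrix

We obtain two algorithms, according to how long a projection is kept.

**Theorem 6.1.** *Suppose $M$ satisfies (1), and a centered interior point with gap $g_0>\epsilon>0$ is given. Put $G=1+\log(g_0/\epsilon)$. An $\epsilon$-complementary solution can be computed deterministically within either of the following bounds:*

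(a) *$O(G)$ iterations, each consisting of one projection and $O(K^4n^2\log^2(2Kn))$ further operations;*

(b) *$O(KG)$ iterations, each consisting of one projection and $O(Kn^2\log^2(2n))$ further operations.*

*Proof:* For (a), take $\nu=1600K$ and $S=100Kn$. For (b), take $\nu=1$ and $S=100n$. In both cases $20\nu\eta\le1$.

An iteration scales the problem as in Section 2 and computes $P$. Starting from $\bar p$, it runs rounds $i=0,1,\dots$ with $\beta=1-(2i+1)\eta$, until the gap is at most $10n(1-2\nu\eta)$.

By Lemma 5.3 and induction, after $i$ rounds the gap is at most $10n(1-2i\eta)$ and all products are at least $1-2i\eta$. So at most $\nu$ rounds are run, and each of them satisfies (2). At the end all products are at least $1-2\nu\eta$. The new point is therefore centered, and it remains so when the scaling is undone.

The gap has been multiplied by at most $1-2\nu\eta$. This factor is $9/10$ in case (a) and $1-1/(16000K)$ in case (b). The operation counts follow from Corollary 4.8. ∎

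**Theorem 6.2.** *Let $M$ and $q$ be integral, with $M$ sufficient of handicap $\kappa$, and put $K=\lceil1+4\kappa\rceil$. The LCP can be solved exactly, or shown to have no solution, in*

$$O\Big(L\cdot\min\big\{\,n^\omega+K^4n^2\log^2(2Kn),\ \ Kn^\omega+K^2n^2\log^2(2n)\,\big\}\Big)$$

*operations. The first bound is attained with $O(L)$ projections. In particular, $O(n^\omega L)$ operations suffice if $K\le n^{(\omega-2)/4}/\sqrt{\log(2n)}$.*

*Proof:* Apply Theorem 6.1 to the problem of Proposition 3.1, for which $G=O(L)$. Each projection costs $O(n^\omega)$. The final $O(n^3)$ operations are absorbed because $L\ge n^2$. ∎

**Remark 6.3.** The handicap need not be known. Start with $K=1$. Abandon an iteration if one of its rounds meets an irregular step, exceeds the number of refreshes allowed by the proof of Corollary 4.8, or violates the conclusion of Lemma 5.3. All these conditions can be checked directly. Then double $K$ and repeat the iteration with the same $P$. A completed iteration is valid for any guess, and the guess stays below twice the least valid $K$. The abandoned work is bounded by a geometric series, so both bounds are preserved. Running the two variants side by side attains their minimum.

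## 7. The P-matrix and positive semi-definite cases

We conclude by restating the bounds in the terms of [10]. For positive diagonal matrices $X$ and $Y$, put $M'=Y^{-1}MX$. The parameter $\lambda^*$ of [10] is the infimum of the smallest eigenvalue of

$$(I+M')(I+M'^TM')^{-1}(I+M')^T$$

over all such $X,Y$ with $e^TXYe\ge\epsilon$ and $X_{jj}Y_{jj}\le n^2$.

**Proposition 7.1.** *If $\epsilon\le n$ and $\lambda^*>0$, then (1) holds with $K=\lceil2/\lambda^*\rceil$.*

*Proof:* The smallest eigenvalue above is the minimum of

$$\frac{\|u'+v'\|^2}{\|u'\|^2+\|v'\|^2}$$

over $u'\ne0$ and $v'=M'u'$. Fix $u$ and put $v=Mu$. Let $\Sigma_+$ be the sum of the positive terms $u_jv_j$, and let $\Sigma_-$ be the sum of the absolute values of the negative ones. We may assume $\Sigma_->0$.

The choice $Y=X^{-1}$ is admissible, and then $u'=X^{-1}u$ gives $v'=Xv$. Where $u_jv_j\ne0$, choose $X_{jj}$ so that $|u'_j|=|v'_j|$. For the other indices, choose it so that $u'_j$ and $v'_j$ both tend to zero. The quotient tends to $2\Sigma_+/(\Sigma_++\Sigma_-)$. Hence $\Sigma_-\le(2/\lambda^*)\Sigma_+$, which is (1). ∎

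**Theorem 7.2.** *Let $M$ be a P-matrix, let $0<\epsilon\le n/2$, and suppose $x=y=e$ is feasible. An $\epsilon$-complementary solution can be found with $O(\log(n/\epsilon))$ projections and*

$$O\big(K^4n^2\log^2(2Kn)\log(n/\epsilon)\big)$$

*further operations. Here $K$ is any integer satisfying (1). When $\lambda^*>0$, one may take $K=\lceil2/\lambda^*\rceil$.*

*Proof:* The starting point is centered and has gap $n$. Apply Theorem 6.1(a) and Proposition 7.1. ∎

Thus both the factor $n$ and the factor $1/\lambda^*$ disappear from the number of projections in [10]. The total work still depends polynomially on the handicap, so this does not give a polynomial-time algorithm for all P-matrices.

**Theorem 7.3.** *If $M$ is positive semi-definite and the data are integral, the LCP can be solved, or shown to have no solution, in $O(L)$ iterations and $O(n^\omega L)$ operations.*

*Proof:* Take $K=1$ in Theorem 6.2. ∎

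## References

[1] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Coordinate methods for matrix games", *Proceedings of FOCS* (2020).

[2] M. B. Cohen, Y. T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time", *Journal of the ACM* **68** (2021).

[3] A. Cutkosky, H. Mehta and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion", *Proceedings of ICML* (2023).

[4] M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems", arXiv:2605.10701, 2026.

[5] M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Research Logistics Quarterly* **3** (1956) 95–110.

[6] U. Ghai, E. Hazan and Y. Singer, "Exponentiated gradient meets gradient descent", *Proceedings of ALT* (2020).

[7] S. Jiang, Z. Song, O. Weinstein and H. Zhang, "Faster dynamic matrix inverse for faster LPs", arXiv:2004.07470, 2020.

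[8] N. Karmarkar, "A new polynomial-time algorithm for linear programming", *Combinatorica* **4** (1984) 373–395.

[9] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science **538**, Springer, 1991.

[10] M. Kojima, N. Megiddo and Y. Ye, "An interior point potential reduction algorithm for the linear complementarity problem", *Mathematical Programming* **54** (1992) 267–279.

[11] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems", *Mathematical Programming* **44** (1989) 1–26.

[12] H. Ma, L. A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems", arXiv:2611.07815, 2026.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] J. E. Spingarn, "Partial inverse of a monotone operator", *Applied Mathematics and Optimization* **10** (1983) 247–265.

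[15] V. Strassen, "Gaussian elimination is not optimal", *Numerische Mathematik* **13** (1969) 354–356.

[16] H. Väliaho, "$P_*$-matrices are just sufficient", *Linear Algebra and its Applications* **239** (1996) 103–108.

[17] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time", *Proceedings of SODA* (2020).

[18] "Solving linear programs in truly matrix multiplication time", arXiv:2612.24403, 2026.
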